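# Budgeted Prediction with Foundation Models: Fast Rates at Almost Every Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor that pays for each call to a foundation model must learn which models to call for a given input and when to stop. Existing regret bounds for such adaptive procedures are at best linear in the estimation error unless a margin condition is assumed, and a square-root lower bound is known at equal prices. We show that the slow rate is exceptional. For every distribution, the cost-penalized regret of a plug-in procedure against the best adaptive procedure, averaged over prices, is quadratic in the estimation error up to logarithmic factors. No margin condition is needed. In a Hölder model, the minimax regret is then that of ordinary regression with all outputs free, although it is polynomially larger when the distribution may be chosen after the prices. Under a Lipschitz cost curve, the result extends to a prescribed budget that is never exceeded. The proofs rest on a new isolation theorem for adaptive query rules. Its constant grows exponentially with the number of models, and we prove that this is unavoidable.

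*Keywords:* Cost-sensitive learning; Isolation lemma; Margin condition; Minimax rate; Smoothed analysis

## 1 Introduction

Foundation models sell predictions one query at a time. A user with a few labeled observations can buy several of these predictions for an input and combine them with its features. Which prediction is worth buying next depends on the answers received so far. The user must therefore learn a sequential decision rule together with a regression function, and the basic statistical question is how much harder this is than learning the regression function alone.

The available theory suggests that it is much harder. Xu, Xu and Zhou (2026) formulate the problem and prove that a binding budget can force regret of order $n^{-1/2}$ on every procedure, where prediction without a budget has rate $n^{-1}$. For their adaptive method, ACES-I, they bound the excess risk by the square root of the error of the fitted Q-learning contrasts. For the cost-penalized problem, Zhou et al. (2026) obtain a bound that is linear in such errors. In regression, excess risk is quadratic in the estimation error.

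The usual way to improve such bounds is to assume a margin condition, which says that the two best actions are rarely close in value. This condition is poorly suited to querying. If two models will probably both be queried, it hardly matters which comes first, whatever their prices. The condition can therefore fail on an open set of prices (Remark 1).

The lower bound of Xu et al. (2026) gives all models the same price, whereas the six prices in their application are all different. This suggests treating the prices as a parameter and asking at how many of them a given distribution can be hard. We show that there are very few. Prices do not separate the actions, but they do determine, stably, the collection of models that has been queried when the procedure stops. The loss depends on the query rule only through that collection.

Our theory has four parts. First, we prove this stability for every distribution and every bounded loss (Theorem 1). Second, we deduce that the regret of a plug-in procedure, averaged over prices, is quadratic in the estimation error (Theorem 2). The benchmark is the best of all adaptive procedures with arbitrary prediction rules. In a Hölder model the resulting rate is minimax optimal up to logarithms, and no learner attains it uniformly at fixed small prices (Theorem 3). Third, under the Lipschitz condition on the cost curve that Xu et al. (2026) impose, the quadratic bound extends to a prescribed budget (Theorem 4). Fourth, we show that the phenomenon can break down once the number of models reaches order $\log n/\log\log n$ (Theorem 5).

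### 1.1 Related work

**Cost-sensitive acquisition.** The closest statistical results are those of Xu et al. (2026) and Zhou et al. (2026) described above. Planning queries with a fitted generative model is established practice (Ma et al., 2019; Bingham, 2026), and our contribution is its regret analysis. Saad and Blanchard (2021) obtain fast rates with limited expert advice by consulting two experts where the benchmark consults one. We allow no additional spending.

**Margin conditions.** Fast rates under margin conditions are known in classification (Tsybakov, 2004; Audibert and Tsybakov, 2007), treatment choice (Qian and Murphy, 2011) and sequential control (Hu et al., 2021; Wang et al., 2026). For a single binary decision, it is classical that regret averaged over the cost threshold is the divergence of a proper scoring rule, and hence of second order (Schervish, 1989; Reid and Williamson, 2011). With one model, Theorem 2 is essentially this observation. With several, the order of the queries creates a difficulty that has no one-step counterpart.

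**Isolation and smoothed analysis.** Random weights isolate the optimum of a set system (Mulmuley et al., 1987; Beier and Vöcking, 2006). We borrow from these works the device of varying one weight up to its threshold, and our averaging over prices follows smoothed analysis (Spielman and Teng, 2004). The classical lemma concerns a single set, which corresponds to querying the same models for every input. Loff and Skomra (2024) isolate policies in games where each edge has its own random payoff. Here the same $K$ prices are shared by a continuum of states, and optimal policies need not be unique.

## 2 Problem formulation

Let $Z$ be the features available without querying, $F=(F_1,\dots,F_K)$ the outputs of $K$ models, and $Y$ the outcome. All take values in Euclidean spaces, with unknown joint law $P$. Write $W=(Z,F)$, and $Z_A=(Z,F_A)$ for a collection $A\subseteq[K]$. Model $k$ has a known price $c_k>0$, and $c(A)=\sum_{k\in A}c_k$.

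A query rule $\pi$ sees $Z$ and then queries models one at a time, basing each decision on what it has seen. It stops at a collection $Q_\pi$, and the event $\{Q_\pi=A\}$ is determined by $Z_A$. A procedure $g=(\pi,m')$ predicts $m'_A(Z_A)$ on that event. All measurable procedures are allowed, as are mixtures of them by independent randomization.

Except in Section 4.1, we use squared loss and assume that $\mathbb EY^2<\infty$ and that $\mu(W)=\mathbb E(Y\mid W)$ lies in $[0,1]$. The risk of $g$ is $R(g)=\mathbb E\{Y-g(W)\}^2$ and its average cost is $C_c(g)=\mathbb E\,c(Q_\pi)$. Define
$$
V_c(B)=\inf_{g:\,C_c(g)\le B}R(g),\qquad J_c(g)=R(g)+C_c(g),\qquad \mathrm{Reg}_c(g)=J_c(g)-\inf_{g'}J_c(g').
$$
The first quantity is the population target of Xu et al. (2026), taken over all procedures. Its Lagrangian with multiplier $\eta>0$ is $J_{\eta c}$, so the multiplier can be absorbed into the prices. Directly from the definitions,
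$$
R(g)-V_c\{C_c(g)\}\le \mathrm{Reg}_{\eta c}(g).
$$
A procedure with small regret is thus nearly as accurate as every procedure that spends no more.

**Definition 1 (Diffuse prices).** Let $\kappa\ge1$. A random vector $c\in(0,\infty)^K$ is $\kappa$-diffuse if each coordinate has a conditional density, given the others, that is bounded by $\kappa$.

Independent prices that are uniform on intervals of length $1/\kappa$ are an example. We write $\mathbb E_c$ for the average over prices. The distribution $P$ is fixed before the prices are drawn, and the training data are independent of them. The learner sees the prices.

## 3 Method

### 3.1 Cost-penalized Bellman recursion

Let $S_A\in[0,1]$, $A\subseteq[K]$, be functions of $(W,Y)$, where $S_A$ is the loss from stopping at $A$. In decreasing order of $|A|$, define
$$
v_A=\min\Big[\mathbb E(S_A\mid Z_A),\ \min_{k\notin A}\big\{c_k+\mathbb E(v_{A\cup\{k\}}\mid Z_A)\big\}\Big],\tag{1}
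$$
using fixed regular conditional distributions. The Bellman rule $\pi_c$ takes a minimizing action, and breaks ties in favor of stopping and then of the smallest index. It never queries a model with $c_k\ge1$. Write $Q_c=Q_{\pi_c}$. By backward induction, every query rule satisfies
$$
r_c(\pi):=\mathbb E\{S_{Q_\pi}+c(Q_\pi)\}-\mathbb E\{S_{Q_c}+c(Q_c)\}\ge0 .
$$

For squared loss, take $m_A=\mathbb E(\mu\mid Z_A)$ and $S_A=(\mu-m_A)^2$. Conditioning on $Z_A$ on each event $\{Q_\pi=A\}$ shows that $g_c=(\pi_c,m)$ minimizes $J_c$ and that
$$
\mathrm{Reg}_c(\pi,m')=r_c(\pi)+\mathbb E(m'_{Q_\pi}-m_{Q_\pi})^2.\tag{2}
$$

### 3.2 The plug-in procedure

Let $\widehat P$ estimate the law $P_W$ of $W$, and let $\widehat\mu$, with values in $[0,1]$, estimate $\mu$. Neither estimate uses the prices. The plug-in procedure $\widehat g_c=(\widehat\pi_c,\widehat m)$ is obtained from Section 3.1 with $(\widehat P,\widehat\mu)$ in place of $(P_W,\mu)$. We measure the estimation error by
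$$
\mathcal E^2=\|\widehat\mu-\mu\|_{L_2(P)}^2+H^2,\qquad H^2=\int\Big(\sqrt{dP_W}-\sqrt{d\widehat P}\Big)^2 .
$$
The first term is the excess risk of the predictor that queries every model. The second concerns a quantity that can be estimated without outcomes. The procedure uses only the conditional law of $F$ given $Z$ under $\widehat P$, so in evaluating $H^2$ one may give $Z$ its true law.

### 3.3 Meeting a prescribed budget

Suppose that the prices lie in $[\underline c,\overline c]$ with $\underline c>0$, and that $T$ independent inputs arrive at deployment with a budget of $B>0$ per input. We adjust the multiplier as in budget pacing (Balseiro and Gur, 2019). Input $t$ is handled by $\widehat g_{\eta_tc}$ at a realized cost $C_t$, measured in the prices $c$, where
$$
\eta_1=2/\underline c,\qquad \eta_{t+1}=\max\{0,\ \eta_t+\alpha(C_t-B)\},\qquad \alpha=(K\overline c\,\underline c\sqrt T)^{-1}.\tag{3}
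$$
The update needs neither outcomes nor a validation sample.

## 4 Theoretical analysis

For $0<\epsilon\le1$, let
$$
\Gamma_K(\kappa,\epsilon)=\{5K\kappa\log(e/\epsilon)\}^K .
$$
All proofs are given in the Supplementary Material below.

### 4.1 Isolation of the optimal collection

In this subsection the stopping losses $S_A\in[0,1]$ are arbitrary. They may, for instance, be any bounded loss evaluated at fixed prediction rules. For a square-integrable weight $w=w(W,Y)\ge0$, define
$$
\Phi_c(w)=\sup_\pi\big[\mathbb E\{w\,1(Q_\pi\ne Q_c)\}-r_c(\pi)\big].
$$
This is the largest profit available to a rule that is paid $w$ whenever it ends at a different collection from the Bellman rule. It lies between $0$ and $\mathbb Ew$, and the upper value can occur at a particular price. On average over prices it is of second order.

**Theorem 1 (Isolation of adaptive query rules).** *For every distribution, all stopping losses in $[0,1]$, every weight $w$, every $\kappa$-diffuse $c$ and every $\epsilon\in(0,1]$,*
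$$
\mathbb E_c\,\Phi_c(w)\le\Gamma_K(\kappa,\epsilon)\,(\mathbb Ew^2+\epsilon^2).
$$

The proof uses the fact that queries commute. If the Bellman rule begins with model $k$, that choice typically remains optimal when $c_k$ is raised a little. Every nearly optimal rule must then query $k$ at some point with high probability. Moving this query to the front changes little, and leaves a problem with one model fewer that does not involve $c_k$.

**Corollary 1 (A low-noise condition at almost every price).** *Fix the distribution and the stopping losses.*

*(i) For Lebesgue-almost every $c$ there is $C<\infty$ such that, for all $r\in(0,1]$ and all $\pi$ with $r_c(\pi)\le r$,*
$$
P(Q_\pi\neq Q_c)\le C\sqrt r\,\log^{K+2}(e/r).
$$
*In particular, all optimal query rules end at the same collection almost surely.*

*(ii) Let $\widehat\pi$ minimize the mean of $S_{Q_\pi}+c(Q_\pi)$ over a finite class $\Pi$ on $n$ independent observations. If $x=\log(2|\Pi|/\delta)/n\le1$, then with probability at least $1-\delta$,*
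$$
r_c(\widehat\pi)\le3\min_{\pi\in\Pi}r_c(\pi)+2\Phi_c(x^{1/3})+10\{1+c([K])\}^2x^{2/3}.
$$
*For $\kappa$-diffuse prices, $\mathbb E_c\Phi_c(x^{1/3})\le2\Gamma_K(\kappa,x^{1/3})\,x^{2/3}$.*

Part (i) is the analogue for collections of the condition of Tsybakov (2004), and here it is a conclusion. By part (ii), even plain selection among candidate rules has a remainder of order $n^{-2/3}$, up to logarithms, at typical prices. The corresponding statement about actions is false.

**Remark 1.** Let $Y=y_1\oplus y_2$ be the parity of two independent fair bits, and let $P(Z\le t)=1/\log(e/t)$ on $(0,1]$. Model 2 reveals $y_2$. Model 1 reveals $y_1$ and, with probability $Z$, also $y_2$. Whenever $c_1+c_2<1/4$, the two best initial actions differ in value by $c_2Z$. No polynomial margin condition holds at any of these prices. Moreover, contrasts with uniform error $\epsilon$ can select the wrong action on $\{c_2Z<\epsilon\}$ and incur regret of order $\epsilon/\log^2(1/\epsilon)$. Accuracy of the contrasts alone therefore cannot give a quadratic bound. The next theorem uses that all fitted values come from one joint distribution.

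### 4.2 Guarantees for the plug-in procedure

#### 4.2.1 Quadratic regret

**Theorem 2 (Regret of the plug-in procedure).** *Suppose that $\mathbb E\,\mathcal E^2\le\epsilon_n^2$ for some $\epsilon_n\in(0,1]$, where the expectation is over the training data. For every $\kappa$-diffuse $c$,*
$$
\mathbb E_c\,\mathbb E\,\mathrm{Reg}_c(\widehat g_c)\le42(K+1)^2\,\Gamma_K(\kappa,\epsilon_n)\,\epsilon_n^2 .
$$
*Consequently, for fixed $P$ and Lebesgue-almost every $c$, we have $\mathbb E\,\mathrm{Reg}_c(\widehat g_c)=O\{\epsilon_n^2\log^K(e/\epsilon_n)\log^2n\}$ along $n=2,4,8,\dots$.*

Theorem 2 reduces adaptive querying to two ordinary estimation problems and, for fixed $K$, loses only logarithmic factors. It does not restrict how the estimates are obtained. A bound on $\mathcal E^2$ for a nonlinear learner, or for training data with missing outputs, transfers directly to the regret.

For example, if $W$ takes $N\le n/2$ values and $Y\in[0,1]$, cell frequencies and cell means give $\epsilon_n^2=2N/n$. The averaged regret is then $O(n^{-1}\log^Kn)$ uniformly over all such distributions.

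**Remark 2.** If each input may receive at most $D<K$ queries, Theorems 1 and 2 hold for the restricted problem with $\{5K\kappa\log(e/\epsilon)\}^{D+1}$ in place of $\Gamma_K(\kappa,\epsilon)$. The constant is then polynomial in the number of models.

#### 4.2.2 Hölder rate and minimax optimality

Let $Z\in[0,1]^q$, $F\in[0,1]^K$ and $Y\in[0,1]$, with $d=q+K\ge2$. Let $\mathcal P_s$ consist of the laws under which $W$ has a density of at least $1/2$, and both this density and $\mu$ lie in a Hölder ball of smoothness $s>0$ and sufficiently large fixed radius. Put $c_*=1/(128K^3)$. The infima below are over all learners that use the prices and $n$ complete observations of $(W,Y)$.

**Theorem 3 (Minimax regret at diffuse and at fixed prices).** *There is a constant $C$, depending only on $s,q,K,\kappa$ and the radius, such that the following statements hold for large $n$.*

*(i) For $\kappa$-diffuse $c$, a plug-in procedure satisfies*
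$$
\sup_{P\in\mathcal P_s}\mathbb E_c\,\mathbb E\,\mathrm{Reg}_c(\widehat g_c)\le C\,n^{-2s/(2s+d)}\log^Kn .
$$

*(ii) For every law of $c$ on $(0,c_*]^K$,*
$$
\inf_{\widehat g}\sup_{P\in\mathcal P_s}\mathbb E_c\,\mathbb E\,\mathrm{Reg}_c(\widehat g)\ge C^{-1}n^{-2s/(2s+d)} .
$$

*(iii) For every fixed $c\in(0,c_*]^K$ and $n\ge n_0(c)$,*
$$
\inf_{\widehat g}\sup_{P\in\mathcal P_s}\mathbb E\,\mathrm{Reg}_c(\widehat g)\ge C^{-1}\sqrt{c_K}\;n^{-s/(2s+d-1)} .
$$

The rate in parts (i) and (ii) is that of regression on $W$ when every output is free (Stone, 1982). The rate in part (iii) is polynomially slower. As $s$ grows, the two rates approach $n^{-1}$ and $n^{-1/2}$. Thus each price vector in this range has hard distributions, but no distribution is hard at more than a small set of price vectors.

#### 4.2.3 Risk under a prescribed budget

The cost curve is $\psi_c(\eta)=C_c(g_{\eta c})$. Fix $0<\eta_-<\eta_+$ and $L_C<\infty$.

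**Definition 2 (Regular budget).** A budget $B$ is regular for $c$ if $\psi_c$ is $L_C$-Lipschitz on $[\eta_-,\eta_+]$ and $\psi_c(\eta_-)\ge B>\psi_c(\eta_+)$. The set of regular budgets is denoted by $\mathcal B_c$.

This is Assumption 3 of Xu et al. (2026), applied to the optimal prediction rules and required only on $[\eta_-,\eta_+]$.

**Theorem 4 (Prescribed budget).** *Let $c\in[\underline c,\overline c]^K$, let $M=3K\overline c/\underline c$, and suppose that $\mathbb E\,\mathcal E^2\le\epsilon_n^2$ with $\epsilon_n\in(0,1]$.*

*(i) The scheme (3) satisfies $C_1+\dots+C_t\le Bt$ for every $t$ and every sequence of inputs.*

*(ii) For $B\in\mathcal B_c$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\,R(\widehat g_{\eta_tc})\le V_c(B)+\mathcal R_n(c,B)+\frac{2M}{\sqrt T},
$$
*where $\mathcal R_n\ge0$ does not depend on $T$. If $c$ is $\kappa$-diffuse and $\kappa'=\max(1,\kappa/\eta_-)$, then*
$$
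\mathbb E_c\int_{\mathcal B_c}\mathcal R_n(c,B)\,dB\le42M^2L_C\,\eta_+\,\Gamma_K(\kappa',\epsilon_n)\,\epsilon_n^2 .
$$

At typical prices and regular budgets, the estimation error thus enters through its square. The remaining term depends on the number of deployment inputs and not on the number of labels. Theorem 4 of Xu et al. (2026) holds at given prices and measures error on the contrasts. That error enters through its square root, the benchmark has fixed linear prediction rules, and the budget may be exceeded.

Some regularity of the cost curve is needed. Let $K=1$, let $Z$ and $F_1$ be independent fair bits, and let $Y$ be binary with $\mu=1/2+\{1/2\pm h(2Z-1)\}(F_1-1/2)$. The gains from querying at the two values of $Z$ differ by $h/2$. With any budget in $[c_1/4,c_1/2]$ the procedure must decide which value deserves the queries. For $h$ a small multiple of $n^{-1/2}$ the sign cannot be tested reliably, so the excess risk is of order $n^{-1/2}$ at every price.

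### 4.3 The price of many models

The constant in the classical isolation lemma is linear in $K$. For adaptive rules, exponential growth cannot be avoided by any learner.

**Theorem 5 (Slow rate on a box of prices).** *Let $K$ be even, $0<\rho\le1/16$, $0<(1+\rho)K\underline c\le1/4$ and $1\le n\le2^{-10}\rho^{-K}$. There are two laws $P_0,P_1$, with the same regression function and squared Hellinger distance at most $1/n$, such that every learner using $n$ complete observations satisfies*
$$
\frac12\sum_{\nu=0}^1\mathbb E_\nu\,\mathrm{Reg}_c(\widehat g)\ge\frac{\underline c}{64\sqrt n}\qquad\text{for every }c\in[\underline c,(1+\rho)\underline c]^K .
$$

Using $P_0$ as the estimate gives $\mathcal E^2\le1/n$ under both laws. Taking the largest permitted $n$, the factor multiplying $\epsilon_n^2$ in Theorem 2 must therefore be at least of order $\underline c\,\rho^{-K/2}$.

Together the two theorems locate the transition. Let $\underline c=1/(8K)$ and $\rho=1/\log n$, let the prices be uniform on the box, and suppose that $\epsilon_n^2=1/n$. The averaged regret is at most $n^{-1+o(1)}$ whenever $K=o(\log n/\log\log n)$. It can be at least $n^{-1/2-o(1)}$ when $K\sim2\log n/\log\log n$.

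## 5 Discussion

For a fixed number of models and typical prices, learning how to query costs at most logarithmic factors more than estimating the regression function and the law of the outputs. The reason is that prices isolate the final collection, even where they leave the order of the queries undetermined. The argument does not use that the outputs are predictions, so it applies equally to diagnostic tests and other paid measurements.

The results leave several questions open. First, we do not know whether the logarithmic factors are necessary, and the constants are too large to serve as numerical guarantees. Second, the bounds concern most prices and do not certify a particular price list. Third, the plug-in procedure needs the conditional law of the outputs and, like ACES-I, a recursion over all collections. Remark 1 shows that a Q-learning method with quadratic regret would have to control more than the size of its contrast errors.

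## Supplementary Material

### A Proofs for Section 4.1

**Proof of Theorem 1.** The quantity $\Phi_c(w)$ is the difference between the values of two recursions of the form (1), one with losses $S_A$ and one with losses $S_A-w1(A\ne Q_c)$. It and its conditional versions are therefore jointly measurable. Randomization does not increase the supremum, so we consider deterministic rules.

We use induction on $K$, proving the claim for all distributions, losses and weights at once. For $K=0$ we have $\Phi_c=0$, and we set $\Gamma_0=1$. Write $\Lambda=\log(e/\epsilon)\ge1$ and $\Gamma_K=\Gamma_K(\kappa,\epsilon)$.

**Step 1: Remove the features.** For almost every $z$, the restriction of $\pi_c$ to $\{Z=z\}$ is the Bellman rule under the conditional law given $Z=z$, for all $c$. Hence $\Phi_c(w)$ is at most the average over $Z$ of its conditional version. The claimed bound is affine in $\mathbb Ew^2$, so we may assume that $Z$ is constant.

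Put $\sigma^2=\mathbb Ew^2$, and let $v(c)=\min_\pi\mathbb E\{S_{Q_\pi}+c(Q_\pi)\}$. This function is continuous in $c$ and takes values in $[0,1]$.

Let subproblem $k$ have the free feature $F_k$, the other $K-1$ models, and stopping losses $S_{A\cup\{k\}}$. Write $U_k\ge0$ for its optimal value and $\Phi^{(k)}$ for its version of $\Phi$. Both depend on the prices only through $c_{-k}=(c_j)_{j\ne k}$, which is $\kappa$-diffuse. The best rule that begins with $k$ has value $c_k+U_k$.

**Step 2: The Bellman rule stops at once.** Let $\Delta_k=c_k+U_k-\mathbb ES_\varnothing$. In this case every $\Delta_k$ is nonnegative. A rule that begins with $k$ has $r_c(\pi)\ge\Delta_k$ and is paid at most $\sigma$. Therefore
$$
\Phi_c(w)\le\sum_k(\sigma-\Delta_k)\,1(0\le\Delta_k\le\sigma).\tag{A.1}
$$
Given $c_{-k}$, the variable $\Delta_k$ has density at most $\kappa$. Each summand thus has mean at most $\kappa\sigma^2/2$.

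**Step 3: The Bellman rule begins with $k$.** Define
$$
\tau_k=\max\{x\ge0:\ v(x,c_{-k})=x+U_k\},\qquad\gamma=\tau_k-c_k,
$$
with $\tau_k=-1$ if the set is empty. The threshold $\tau_k$ depends only on $c_{-k}$. The set is closed and lies in $[0,1]$. In the present case it contains $c_k$, so $0\le\gamma\le1$. Suppose that $\gamma>0$.

Take any rule $\pi$ and let $\theta=P(k\notin Q_\pi)$. Raising $c_k$ to $\tau_k$ increases the value of $\pi$ by $\gamma(1-\theta)$ and increases the optimal value by $\gamma$. Since $\pi$ cannot be better than optimal at the new price,
$$
r_c(\pi)\ge\gamma\theta.\tag{A.2}
$$

Let $\pi^+$ query $k$ first and then simulate $\pi$, passing $F_k$ to it only if it asks. Then $Q_{\pi^+}=Q_\pi\cup\{k\}$. The two rules end at the same collection outside an event of probability $\theta$, so (A.2) gives
$$
r_c(\pi^+)\le r_c(\pi)+(1+c_k)\theta\le\frac{1+\tau_k}{\gamma}\,r_c(\pi)\le\frac2\gamma\,r_c(\pi).\tag{A.3}
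$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E\{w1(Q_\pi\ne Q_c)\}\le\sigma\sqrt\theta+\mathbb E\{w1(Q_{\pi^+}\ne Q_c)\}.
$$
Apply (A.2) to one half of $r_c(\pi)$ and (A.3) to the other half. This yields
$$
\mathbb E\{w1(Q_\pi\ne Q_c)\}-r_c(\pi)\le\Big(\sigma\sqrt\theta-\frac{\gamma\theta}2\Big)+\frac\gamma4\Big[\mathbb E\Big\{\frac{4w}\gamma1(Q_{\pi^+}\ne Q_c)\Big\}-r_c(\pi^+)\Big].
$$
The first term is at most $\sigma^2/(2\gamma)$. After its first query, $\pi_c$ is the Bellman rule of subproblem $k$, and $\pi^+$ is a rule for that subproblem with excess value $r_c(\pi^+)$. The square bracket is therefore at most $\Phi^{(k)}(4w/\gamma)$. Since $\Phi_c(w)\le\sigma$ always holds, we obtain $\Phi_c(w)\le G_k(\gamma)$ for all $\gamma\in[0,1]$, where
$$
G_k(t)=\begin{cases}\sigma,&0\le t\le\epsilon,\\[2pt] \dfrac{\sigma^2}{2t}+\dfrac t4\,\Phi^{(k)}(4w/t),&\epsilon<t\le1.\end{cases}
$$

**Step 4: Average over prices.** For every $c$, the quantity $\Phi_c(w)$ is at most the right side of (A.1) plus
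$$
\sum_kG_k(\tau_k-c_k)\,1(0\le\tau_k-c_k\le1).
$$
Neither $\tau_k$ nor the function $G_k$ depends on $c_k$. Given $c_{-k}$, the $k$th term thus has mean at most $\kappa\int_0^1G_k(t)\,dt$.

For fixed $t$ the weight $4w/t$ does not depend on the prices, so the induction hypothesis gives $\mathbb E_c\Phi^{(k)}(4w/t)\le\Gamma_{K-1}(16\sigma^2/t^2+\epsilon^2)$. Hence
$$
\begin{aligned}
\mathbb E_c\Phi_c(w)&\le K\kappa\Big[\frac{\sigma^2}2+\epsilon\sigma+\frac{\sigma^2}2\log\frac1\epsilon+\Gamma_{K-1}\Big(4\sigma^2\log\frac1\epsilon+\frac{\epsilon^2}8\Big)\Big]\\
&\le K\kappa\Lambda(1+4\Gamma_{K-1})(\sigma^2+\epsilon^2)\le\Gamma_K(\sigma^2+\epsilon^2).\qquad\square
\end{aligned}
$$

**Proof of Corollary 1.** (i) The uniform law on $(0,N)^K$ is $1$-diffuse for every $N\ge1$. By Theorem 1, $\sum_{j\ge1}4^jj^{-K-2}\Phi_c(2^{-j})$ is integrable on each such box. For almost every $c$ we therefore have $\Phi_c(2^{-j})\le C'4^{-j}j^{K+2}$ for all $j$. The definition of $\Phi_c$ then gives
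$$
P(Q_\pi\ne Q_c)\le2^jr+C'2^{-j}j^{K+2}.
$$
Choose $j\ge1$ with $2^{-j}<\sqrt r\le2^{1-j}$.

(ii) Let $M=1+c([K])$ and $\lambda=x^{1/3}$, and let $\widehat r(\pi)$ be the empirical version of $r_c(\pi)$. Its summands are bounded in absolute value by $M1(Q_\pi\ne Q_c)$. By Bernstein's inequality, with probability at least $1-\delta$, all $\pi\in\Pi$ satisfy
$$
|\widehat r(\pi)-r_c(\pi)|\le M\sqrt{2xP(Q_\pi\ne Q_c)}+\tfrac43Mx\le\tfrac\lambda2P(Q_\pi\ne Q_c)+\tfrac{M^2x}\lambda+\tfrac43Mx\le\tfrac12r_c(\pi)+\zeta,
$$
where $\zeta=\Phi_c(\lambda)/2+\frac73M^2x^{2/3}$. Since $\widehat r(\widehat\pi)\le\widehat r(\pi)$, it follows that $r_c(\widehat\pi)\le3r_c(\pi)+4\zeta$. The last claim is Theorem 1 with $w=\epsilon=\lambda$. $\square$

### B Proof of Theorem 2

Let $p$ and $\widehat p$ be densities of $P_W$ and $\widehat P$ with respect to a common measure. Put $u=|\sqrt p-\sqrt{\widehat p}|/\sqrt p$ on $\{p>0\}$ and $u=0$ elsewhere, so that $\mathbb Eu^2\le H^2$. For $M\ge2$ define
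$$
w=4|\widehat\mu-\mu|+4Mu,\qquad\text{so that}\qquad\mathbb Ew^2\le32M^2\mathcal E^2.\tag{B.1}
$$
Here and in the next lemma the estimates are held fixed.

**Lemma B.1.** *Let $a\in(0,\infty)^K$ and $b\in[0,\infty)^K$. Let $Q$ and $\widehat Q$ be the collections queried by $g_a$ and $\widehat g_b$, and suppose that $b(Q)$ and $b(\widehat Q)$ never exceed $M-1$. Then*
$$
2\{J_b(\widehat g_b)-J_b(g_a)\}\le\mathrm{Reg}_a(\widehat g_b)+\Phi_a(w)+9M^2\mathcal E^2 .
$$

*Proof.* Let $f$ and $\widehat f$ be the predictions of $g_a$ and $\widehat g_b$. Both are functions of $W$ with values in $[0,1]$. Set
$$
X=(\widehat\mu-\widehat f)^2-(\widehat\mu-f)^2+b(\widehat Q)-b(Q).
$$
Then $|X|\le M$. Because $\widehat g_b$ is optimal for $(\widehat P,\widehat\mu)$, we also have $\int X\,d\widehat P\le0$. The inequality
$$
|p-\widehat p|\le2\sqrt p\,\big|\sqrt p-\sqrt{\widehat p}\big|+\big(\sqrt p-\sqrt{\widehat p}\big)^2
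$$
now gives $\mathbb EX\le2\mathbb E(u|X|)+MH^2$. Expanding the squares,
$$
J_b(\widehat g_b)-J_b(g_a)=\mathbb EX+2\mathbb E\{(\mu-\widehat\mu)(f-\widehat f)\}\le\mathbb E\big\{2u|X|+2|\mu-\widehat\mu|\,|f-\widehat f|\big\}+MH^2 .
$$

On $\{\widehat Q\ne Q\}$ the last integrand is at most $w/2$. Let $\zeta=\widehat m_{\widehat Q}-m_{\widehat Q}$. On $\{\widehat Q=Q\}$ we have $\widehat f-f=\zeta$ and $|X|\le2|\zeta|$, so the integrand is at most $w|\zeta|/2\le\zeta^2/2+w^2/8$. Therefore
$$
2\{J_b(\widehat g_b)-J_b(g_a)\}\le\mathbb E\{w1(\widehat Q\ne Q)\}+\mathbb E\zeta^2+\tfrac14\mathbb Ew^2+2MH^2 .
$$
The first term is at most $r_a(\widehat\pi_b)+\Phi_a(w)$. By (2), $r_a(\widehat\pi_b)+\mathbb E\zeta^2=\mathrm{Reg}_a(\widehat g_b)$. By (B.1), the last two terms sum to at most $9M^2\mathcal E^2$. $\square$

**Proof of Theorem 2.** Neither Bellman rule queries a model with price at least one. Lemma B.1 thus applies with $a=b=c$ and $M=K+1$, and gives
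$$
\mathrm{Reg}_c(\widehat g_c)\le\Phi_c(w)+9M^2\mathcal E^2 .
$$
The weight $w$ does not depend on $c$. Apply Theorem 1 with $\epsilon=\epsilon_n$ given the training data, and then average over the data. By (B.1),
$$
\mathbb E_c\,\mathbb E\,\Phi_c(w)+9M^2\epsilon_n^2\le\Gamma_K(\kappa,\epsilon_n)(32M^2+1)\epsilon_n^2+9M^2\epsilon_n^2\le42M^2\Gamma_K(\kappa,\epsilon_n)\epsilon_n^2 .\tag{B.2}
$$
This proves the first claim. It also shows that the sum over $n=2^j$ of $\mathbb E\,\mathrm{Reg}_c(\widehat g_c)/\{j^2\epsilon_n^2\log^K(e/\epsilon_n)\}$ is integrable on every box $(0,N)^K$, which proves the second. $\square$

**The finite example.** Cell frequencies satisfy $\mathbb EH^2\le\sum_x\mathbb E(\widehat p_x-p_x)^2/p_x\le N/n$. Take $\widehat\mu=1/2$ in empty cells. Given its count $n_x$, a cell has mean squared error at most $1/\{2(n_x+1)\}$, and $\mathbb E(n_x+1)^{-1}\le1/(np_x)$. Hence $\mathbb E\|\widehat\mu-\mu\|_{L_2(P)}^2\le N/(2n)$.

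**Proof of Remark 2.** Set $S_A=1$ for $|A|>D$. The Bellman rule then makes at most $D$ queries and is optimal among such rules. After $D$ applications of Steps 1–4, each subproblem stops at once, and Step 2 alone bounds it. Each application multiplies the constant by at most $5K\kappa\Lambda$, which gives the exponent $D+1$. The proof of Lemma B.1 is unchanged when both procedures obey the restriction. $\square$

### C Proof of Theorem 3

**Part (i).** Uniformly over $\mathcal P_s$, the density of $W$ can be estimated with expected squared Hellinger error $O(n^{-2s/(2s+d)})$ (Yang and Barron, 1999). The function $\mu$ can be estimated with expected squared $L_2(P)$ error of the same order (Stone, 1982; Györfi et al., 2002). Apply Theorem 2.

**Construction for the lower bounds.** Let $W$ be uniform and let $Y$ be Bernoulli with mean $\mu$. Write $\widetilde F_k=F_k-1/2$ and $\beta=1/(2K)$. The assumption on the prices gives $c([K])\le\beta^2/32$.

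For $d'\in\{d-1,d\}$, divide $[0,1]^{d'}$ into cubes of side $h=1/\lceil n^{1/(2s+d')}\rceil$. Let $\phi_j\ge0$ be a fixed smooth bump, rescaled to cube $j$ and to height $\lambda h^s$. Let $f=\sum_j\xi_j\phi_j$, where the $\xi_j$ are independent random signs.

For a small constant $\lambda$ and large $n$, the laws defined below belong to $\mathcal P_s$ and have $\mu\in[1/8,7/8]$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $C'n\lambda^2h^{2s+d'}\le1/2$. By Pinsker's inequality, every test of $\xi_j$ errs with probability at least $1/4$.

In both constructions $\mu$ is within $\|f\|_\infty$ of an affine function. If $A$ omits a model whose coefficient in that function is $\beta$, then for large $n$,
$$
\operatorname{Var}(\mu\mid Z_A)\ge(\beta/\sqrt{12}-\|f\|_\infty)^2\ge\beta^2/16\ge2c([K]).\tag{C.1}
$$

**Part (ii).** Take $d'=d$ and $\mu=\mu_0+f$, where $\mu_0=1/2+\beta\sum_k\widetilde F_k$. By (C.1), $\mathbb E(g-\mu)^2\ge2c([K])P(Q_\pi\ne[K])$ for every procedure $g$. Comparison with the procedure that queries every model and predicts $\mu$ gives
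$$
\mathrm{Reg}_c(g)\ge\mathbb E(g-\mu)^2-c([K])P(Q_\pi\ne[K])\ge\tfrac12\mathbb E(g-\mu)^2 .
$$
At each point of cube $j$, the sign of $\widehat g-\mu_0$ is a test of $\xi_j$. When it errs, $(\widehat g-\mu)^2\ge\phi_j^2$. The regret averaged over the signs is thus at least $\frac18\sum_j\int\phi_j^2\asymp h^{2s}$. The prior does not depend on $c$, so this bound can be averaged over $c$.

**Part (iii).** Take $d'=d-1$, $x=Z_{[K-1]}$, $\beta_K=\sqrt{12c_K}\le\beta$ and
$$
\mu=\tfrac12+\beta\sum_{k<K}\widetilde F_k+\{\beta_K+f(x)\}\widetilde F_K .
$$
The net gain from querying model $K$ last is $G(x)=f(x)\{2\beta_K+f(x)\}/12$. Once $\|f\|_\infty\le\beta_K$, it has the sign of $f$ and satisfies $|G|\ge\beta_K|f|/12$.

The sum $\operatorname{Var}(\mu\mid Z_A)+c(A)$ equals $c([K])$ at $A=[K]$ and $c([K])+G$ at $A=[K-1]$. By (C.1), it is at least $c([K])$ at every other $A$. Compare with the rule that queries $[K-1]$ and stops there exactly when $G<0$. This gives
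$$
\mathrm{Reg}_c(g)\ge\mathbb E\big\{|G|\cdot\big|1(Q_\pi=[K-1])-1(G<0)\big|\big\}.
$$
The event $\{Q_\pi=[K-1]\}$ depends on the input only through $x$. At each $x$ in cube $j$ it is therefore a test of $\xi_j$. The averaged regret is at least $(\beta_K/48)\sum_j\int\phi_j\asymp\sqrt{c_K}\,h^s$. $\square$

### D Proof of Theorem 4

**Part (i).** If $\eta_t\ge1/\underline c$, no model is queried and $\eta_{t+1}\le\eta_t$. Otherwise $\eta_{t+1}\le1/\underline c+\alpha K\overline c\le\eta_1$. Thus $\eta_t\le\eta_1$ for all $t$, and (3) gives
$$
\alpha\sum_{j\le t}(C_j-B)\le\eta_{t+1}-\eta_1\le0 .
$$

**Part (ii).** Let $\eta_B$ be the smallest point of $[\eta_-,\eta_+]$ with $\psi_c(\eta_B)=B$, and put $a=\eta_Bc$. The procedure $g_a$ minimizes $J_a$ and costs $B$, so $R(g_a)=V_c(B)$. Also $0<B\le K\overline c$, and hence $\eta_B<1/\underline c$.

For $0\le\eta\le\eta_1$ we have $\eta\,c([K])\le M-1$, so Lemma B.1 applies with $b=\eta c$. Write $\Delta_R=R(\widehat g_{\eta c})-V_c(B)$ and $\Delta_C=C_c(\widehat g_{\eta c})-B$. The lemma states that
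$$
2(\Delta_R+\eta\Delta_C)\le\Delta_R+\eta_B\Delta_C+\Phi_a(w)+9M^2\mathcal E^2 .
$$
With $\eta_*=\eta_B/2$, this becomes
$$
\Delta_R\le\Phi_a(w)+9M^2\mathcal E^2+2(\eta_*-\eta)\Delta_C.\tag{D.1}
$$

As in the analysis of online gradient descent (Zinkevich, 2003), the update (3) satisfies
$$
(\eta_{t+1}-\eta_*)^2\le(\eta_t-\eta_*)^2+2\alpha(\eta_t-\eta_*)(C_t-B)+(\alpha K\overline c)^2 .
$$
Summing over $t$ gives
$$
2\sum_{t\le T}(\eta_*-\eta_t)(C_t-B)\le\eta_1^2/\alpha+\alpha T(K\overline c)^2=5K(\overline c/\underline c)\sqrt T\le2M\sqrt T .
$$
Given the training data and the earlier inputs, $C_t$ has mean $C_c(\widehat g_{\eta_tc})$. Averaging (D.1) over $\eta=\eta_1,\dots,\eta_T$ and taking expectations proves the risk bound with
$$
\mathcal R_n(c,B)=\mathbb E\,\Phi_{\eta_Bc}(w)+9M^2\epsilon_n^2 .
$$

For a Borel set $E\subseteq[\eta_-,\eta_+]$, the set $\{B\in\mathcal B_c:\eta_B\in E\}$ is contained in $\psi_c(E)$. If $\mathcal B_c$ is nonempty, its measure is therefore at most $L_C|E|$. Hence
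$$
\int_{\mathcal B_c}\mathcal R_n(c,B)\,dB\le L_C\int_{\eta_-}^{\eta_+}\big\{\mathbb E\,\Phi_{\eta c}(w)+9M^2\epsilon_n^2\big\}\,d\eta .
$$
For each such $\eta$ the vector $\eta c$ is $\kappa'$-diffuse. Apply (B.2) with the present $M$ and with $\kappa'$ in place of $\kappa$. $\square$

### E Proof of Theorem 5

The construction uses pointer chains and additive secret sharing, both standard devices in query complexity. There are two competing strategies, and their costs agree to within an exponentially small amount throughout the box of prices.

**Step 1: The two laws.** Let $K=2N$, and index the models by $(t,i)$, with level $t\in[N]$ and $i\in\{0,1\}$. There are no features. Draw independent fair bits $y_{t,i}$ and $e_1,\dots,e_{N-1}$. Let $Y$ be the parity of all the $y_{t,i}$. Chain $i$ consists of the models $(t,\,i\oplus e_1\oplus\dots\oplus e_{t-1})$ for $t\in[N]$. The two chains partition the models.

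Put $\theta_t=\rho^{N-t}/4$ and $h=1/(8\sqrt n)$. Under $P_\nu$, draw $I_0,I_1\in\{0,\dots,N\}$ independently of each other and of the bits, with
$$
P_\nu(I_i=t)=\theta_t+h\,1(t=N,\ i=\nu),\qquad t\in[N].
$$
The remaining probability $P_\nu(I_i=0)$ exceeds $1/2$.

The message of chain $i$ is empty if $I_i=0$. Otherwise it consists of $I_i$ and the bit $y$ of the other chain's model at level $I_i$. Encode the message as a residue modulo $2N+1$. Split it into $N$ shares that are uniform subject to summing to this residue, and give one share to each model of chain $i$. The output of model $(t,i)$ is a number that encodes $y_{t,i}$, its share and, if $t<N$, the link $e_t$.

Under both laws $\mu$ is the same parity function. The laws differ only through $(I_0,I_1)$. Bounding the Kullback–Leibler divergence of each $I_i$ by its $\chi^2$ divergence gives
$$
\mathrm{KL}(P_0,P_1)\le2(4h^2+2h^2)=\frac{3}{16n}.
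$$
This bounds the squared Hellinger distance. By Pinsker's inequality, every test of $\nu$ from $n$ observations has average error at least $1/4$.

**Step 2: Reduction to savings.** Fix the training data. Given the bits and $(I_0,I_1)$, any set of shares that omits a member of each chain is independent and uniform. Suppose that some model is unqueried, so that at most one chain is complete. Then $Y$ is conditionally a fair bit, unless a chain is complete and its message names the only unqueried model. In the latter case $Y$ is determined.

Stopping while $Y$ is a fair bit incurs risk at least $1/4\ge c([K])$. We may therefore assume that the procedure continues until $Y$ is determined and then predicts it. This modification does not depend on $\nu$ and does not increase $J_c$. Now $J_c$ equals $c([K])$ minus the expected saving, where the saving is the price of the omitted model, if there is one.

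**Step 3: An upper bound on the saving.** Let $(t,\chi_t)$, $t\in[N]$, be the first chain that the procedure completes, and let $(t,u_t)$ be the first model that it queries at level $t$. Both are determined by the links and by the queries up to and including the one that completes the chain. Every share returned before that query is uniform given the bits, $(I_0,I_1)$ and the earlier shares. Hence $(u,\chi)$ is independent of $(I_0,I_1)$, and its law given the training data does not depend on $\nu$.

Let $p_t=P(u_t\ne\chi_t)$. A model at level $t$ can be omitted only if $I_{\chi_1}=t$ and $u_t=\chi_t$. The expected saving is therefore at most
$$
\sum_{t=1}^N\theta_t\big(\mathbb E\,c_{t,1-\chi_t}-\underline c\,p_t\big)+h(1+\rho)\underline c\,P(\chi_1=\nu).\tag{E.1}
$$

For $t\ge2$, the index $u_{t-1}$ is chosen before $e_{t-1}$ has been seen and before any chain is complete. Thus $u_{t-1}\oplus e_{t-1}$ is a fair bit. It equals $\chi_t$ except with probability $p_{t-1}$. With $\widetilde c_t=(c_{t,0}+c_{t,1})/2$, it follows that
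$$
\mathbb E\,c_{t,1-\chi_t}\le\widetilde c_t+\rho\underline c\,p_{t-1}\quad(t\ge2),\qquad\mathbb E\,c_{1,1-\chi_1}\le(1+\rho)\underline c.\tag{E.2}
$$

**Step 4: Comparison with an oracle.** An oracle follows the links of chain $\nu$, reads its message, and then queries the models it still needs. Its expected saving is at least
$$
\theta_1\underline c+\sum_{t\ge2}\theta_t\widetilde c_t+h\underline c .
$$
Subtract (E.1), and use (E.2) together with $\rho\theta_t=\theta_{t-1}$. This gives
$$
\frac{\mathrm{Reg}_c(\widehat g)}{\underline c}\ge h-h(1+\rho)P(\chi_1=\nu)-\rho\theta_1+\sum_{t=1}^N\theta_tp_t-\sum_{t=2}^N\rho\theta_tp_{t-1}\ge hP(\chi_1\ne\nu)-\rho h-\rho\theta_1 .
$$
The bound on $n$ implies $\rho\theta_1=\rho^N/4\le h/16$, and $\rho h\le h/16$. By Step 3, $\chi_1$ is a randomized test of $\nu$ based on the training data, so its average error is at least $1/4$. The average regret is thus at least $\underline c\,h/8=\underline c/(64\sqrt n)$. $\square$
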